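# Online Learning of Pseudo-Metrics in Nearly Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a quadratic pseudo-metric on $\mathbb R^n$ can be learned online from similar and dissimilar pairs without ever forming an $n\times n$ matrix. Suppose that the relative gap between similar and dissimilar distances is a constant, and that the two points of each pair are at most $R$ apart. Our algorithm stores a number of vectors that is polylogarithmic in the horizon $T$, and performs one Perceptron-like update on each of them per round. On any sequence fixed in advance, with high probability, it makes $O(1+R^2\,\mathrm{tr}(A)\log T)$ mistakes plus a constant multiple of the hinge loss of $A$. This holds for every positive semi-definite matrix $A$, of any rank, and the trace term is optimal up to the logarithm. The algorithm is a cascade of least-mean-squares filters, and its analysis rests on Hadamard's three-circles theorem. Quadratic memory becomes necessary if the learner is deterministic or if $A$ may be indefinite. We also give a kernel version and a one-pass batch algorithm.

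## 1. Introduction

Nearest neighbor rules, clustering methods and retrieval systems are only as good as the distance they use. A standard way to obtain a distance is to fit a positive semi-definite (PSD) quadratic form to pairs labeled as similar or dissimilar (Xing et al., 2003). Shalev-Shwartz, Singer and Ng (2004) introduced the online version of this task. Their algorithm, POLA, has a dimension-free mistake bound like that of the Perceptron. It is far more expensive than the Perceptron, however, since it stores an $n\times n$ matrix and computes an eigenvector to keep that matrix PSD.

Later online methods changed the regularizer or removed the eigenvector computation (Tsuda et al., 2005; Jain et al., 2008; Kunapuli & Shavlik, 2012). Fast versions of matrix multiplicative weights avoid full eigendecompositions (Allen-Zhu & Li, 2017; Carmon et al., 2019). All of these keep either the matrix or the past examples that define it. Cheaper methods restrict the rank (Shalit et al., 2012), impose sparsity (Liu & Bellet, 2019), or project the data at random (Qian et al., 2015). To our knowledge, none of them combines nearly linear cost with a worst-case mistake bound against general PSD matrices.

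Two results suggest that the quadratic cost might be avoidable. A *known* PSD matrix can be compressed to a few random vectors that preserve any fixed list of distances (Johnson & Lindenstrauss, 1984; Andoni et al., 2016). In the work closest to ours, Buzaglo et al. (2026) obtained nearly optimal regret for online PCA with a single stored vector, provided that the gain matrices are fixed in advance. Neither result applies directly to metric learning. A metric learner updates on the pairs that it gets wrong, so the matrices it accumulates depend on its own random bits even when the examples do not.

We remove this circularity by running a multiplicative update across a short chain of *layers*, rather than across time. Each layer is a linear filter that imitates the previous one. It amplifies the previous layer's output where that layer underestimated a distance, and attenuates it where that layer overestimated. A layer never reacts to its own mistakes, so a random sketch of it stays accurate. The main difficulty is to show that the chain learns, because the filters are neither symmetric nor commuting. We treat the amplification factor as a complex variable. On the unit circle the chain cannot create energy, and the three-circles theorem turns this fact into a matrix inequality that limits the total error of the layers.

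The result is a learner for full-rank targets whose cost, at any constant gap, is within a polylogarithmic factor of the Perceptron's. Mistake bounds that scale with the trace are familiar from matrix multiplicative updates (Tsuda et al., 2005; Warmuth, 2007). Our contribution is to attain such a bound with these resources. The online hypothesis is a pseudo-metric assembled from several low-rank quadratic forms, and is not itself a quadratic form. The constants and the polylogarithmic factor are large, and we make no claim about practical speed.

Several ingredients are borrowed. The filter is that of Widrow and Hoff (1960), and its energy inequality is classical (Hassibi et al., 1996). Complex analysis was used to control non-commuting products by Sutter et al. (2017) and by Buzaglo et al. (2026). Balancing promotions against demotions goes back to Winnow (Littlestone, 1988). Our outer loop is a form of online boosting (Beygelzimer et al., 2015) with capped weights (Domingo & Watanabe, 2000).

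Sec. 2 fixes the setting and Sec. 3 describes the algorithm. Sec. 4 proves the mistake bound, covering the separable and inseparable cases together. Sec. 5 gives lower bounds, and Sec. 6 treats batch learning.

## 2. Problem Setting

On round $t=1,\dots,T$ the learner sees a pair $\mathbf x_t,\mathbf x'_t\in\mathbb R^n$ and predicts whether it is similar. It then receives the label $y_t$, which is $+1$ for similar and $-1$ for dissimilar. The sequence is arbitrary, but it is fixed before the learner draws its random bits.

For $A\succeq0$ let $d_A(\mathbf x,\mathbf x')=\sqrt{(\mathbf x-\mathbf x')^\top A(\mathbf x-\mathbf x')}$. We use the loss of Shalev-Shwartz et al. (2004),

$$\ell_t(A,b)=\max\{0,\ y_t(d_A(\mathbf x_t,\mathbf x'_t)^2-b)+1\}.$$

Zero loss means that squared distances are at most $b-1$ on similar pairs and at least $b+1$ on dissimilar pairs. Thus $1/b$ is the relative gap.

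The learner is given $T\ge2$, a bound $R\geq\max_t\|\mathbf x_t-\mathbf x'_t\|$, a threshold $b\ge1$ and a confidence parameter $\delta\in(0,1)$. It is told nothing about $A$. In the separable case an upper bound on the threshold suffices: if $(A,b')$ has zero loss and $1\le b'\le b$, then so does $((b/b')A,\,b)$.

We write $\mathbf v_t=(\mathbf x_t-\mathbf x'_t)/R$, so that $\|\mathbf v_t\|\le1$. The product $\mathbf u\cdot\mathbf v=\sum_l u_lv_l$ is taken without complex conjugation.

## 3. An Online Algorithm

The algorithm has one further parameter $\rho\in(0,1/3]$. For online prediction we take $\rho=1/3$, and smaller values are used only in Sec. 6. Let $N$ be the least positive integer with $N\ge1248\,b^2\ln(NT)/\rho$. Then $N\geq 1000\,b^2$ and $N=O(b^2\rho^{-1}\log(bT/\rho))$. Set

$$\eta=\frac1{12b},\qquad \lambda=1+\eta,\qquad \theta=\frac\rho4,\qquad \sigma=\frac1{NT},$$

$$S=\Big\lceil\frac{\log_2(bT)}{\theta}\Big\rceil,\qquad k=\Big\lceil\frac{32}{\eta^2}\ln\frac{2SNT}{\delta}\Big\rceil .$$

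### 3.1. A Cascade of Linear Filters

A *cascade* consists of layers $i=0,1,2,\dots$. Layer $i$ holds real vectors indexed by $j=-i,\dots,i$, which we collect in a Laurent polynomial

$$\mathbf u^i_t(z)=\sum_{j=-i}^{i}\mathbf u^i_{t,j}\,z^j .$$

Its *output* on round $t$ is the scalar Laurent polynomial $o^i_t(z)=\mathbf u^i_t(z)\cdot\mathbf v_t$. All layers start at zero, and layer $0$ stays at zero.

The cascade is driven by *weights* $\mu_t\in(0,1]$, *shifts* $c^i_t\in\{-1,0,1\}$ and *probes* $\xi^i_t\in\mathbb R$. Its update is

$$\mathbf u^{i+1}_{t+1}=\mathbf u^{i+1}_t+\mu_t\Big(z^{c^i_t}o^i_t+(z^{c^i_t}-1)\xi^i_t-o^{i+1}_t\Big)\mathbf v_t. \tag{1}$$

Multiplication by $z^{\pm1}$ only shifts the index $j$, so each stored vector takes one ordinary least-mean-squares step. Two properties are immediate from Eq. (1):

- Layer $i$ depends only on those shifts and probes whose superscript is smaller than $i$.
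- For fixed weights and shifts, all coefficients are linear functions of the probes.

For a Laurent polynomial $g=\sum_jg_jz^j$ with scalar or vector coefficients, let $\|g\|_\lambda^2=\sum_j\lambda^j\|g_j\|^2$. Then $\|z^cg\|_\lambda^2=\lambda^c\|g\|^2_\lambda$. A shift of $+1$ is therefore a promotion, and a shift of $-1$ is a demotion.

### 3.2. Combining the Cascades

The algorithm has $S$ *stages* with $N$ *members* each. Member $(s,i)$, where $1\le s\le S$ and $0\le i<N$, owns $k$ private cascades with layers $0,\dots,i$. All probes in all cascades are independent $\mathcal N(0,\sigma^2)$ variables. The cascades of one stage share their weights and shifts.

The top layers of a member's cascades define a PSD matrix of rank at most $2Nk$, and with it a squared distance:

$$B^{s,i}_t=\frac1k\sum_{\text{cascades of }(s,i)}\ \sum_j\lambda^j\,\mathbf u^i_{t,j}(\mathbf u^i_{t,j})^\top,\qquad \hat h^{s,i}_t=\mathbf v_t^\top B^{s,i}_t\mathbf v_t .$$

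The matrix is never formed, since $\hat h^{s,i}_t$ is the average of $\|o^i_t\|_\lambda^2$ over the $k$ cascades.

A member is *flagged* on round $t$ if the pair is dissimilar and $\hat h^{s,i}_t<1+3\eta$, or if the pair is similar and $\hat h^{s,i}_t>1-3\eta$. Flags determine the shifts seen by later members and the weights seen by later stages.

To predict, let $p=2\lceil4b\rceil$ and define

$$D_t(\mathbf x,\mathbf x')=\Bigg(\frac1{SN}\sum_{s,i}\min\Bigg\{1,\ \frac{d_{B^{s,i}_t}(\mathbf x,\mathbf x')}{R\sqrt{1+3\eta}}\Bigg\}^{p}\Bigg)^{1/p}. \tag{2}$$

Truncation preserves the triangle inequality, and so does an $\ell_p$ average. Hence $D_t$ is a pseudo-metric. It is determined before the $t$'th pair arrives. We call the procedure COLA, for cascaded online learning algorithm, and summarize it in Fig. 1.

> **Initialize:** set all stored vectors to zero.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $(\mathbf x_t,\mathbf x'_t)$. Compute all outputs and all $\hat h^{s,i}_t$.
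> 2. Predict "similar" iff $D_t(\mathbf x_t,\mathbf x'_t)^p\le1/2$.
> 3. Receive $y_t$ and set $\mu^1_t=1/(bT)$.
> 4. **For** $s=1,\dots,S$:
>    - Set $c^{s,i}_t=-y_t$ if member $(s,i)$ is flagged, and $c^{s,i}_t=0$ otherwise.
>    - Update every cascade of stage $s$ by Eq. (1), with weight $\mu^s_t$, shifts $c^{s,0}_t,c^{s,1}_t,\dots$ and fresh probes.
>    - Set $\varphi^s_t=\frac1N\sum_i|c^{s,i}_t|$ and $\mu^{s+1}_t=\min\{1,\ \mu^s_t(1-\theta+\varphi^s_t)\}$.

*Figure 1.* The cascaded online learning algorithm (COLA).

### 3.3. Cost and Kernel-based Implementation

Each cascade stores fewer than $N^2$ vectors, so COLA stores at most $K=SkN^3$ vectors. On each round, every one of them is multiplied by $\mathbf v_t$ and then changed by a multiple of $\mathbf v_t$. A round therefore takes $O(K(1+\mathrm{nnz}(\mathbf v_t)))$ arithmetic operations and Gaussian draws, where $\mathrm{nnz}$ counts nonzero coordinates.

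Every stored vector is a linear combination of past vectors $\mathbf v_\tau$, and Eq. (1) appends one coefficient to that combination. A kernel version thus needs only the products $\mathbf v_\tau\cdot\mathbf v_t$, each of which takes four kernel evaluations. It needs no eigenvector computation or orthogonalization.

## 4. Analysis

Call a round *bad* if at least a fraction $\rho$ of the $SN$ members are flagged on it. Our main result is the following.

**Theorem 1** *Fix any sequence of $T$ examples with $\|\mathbf x_t-\mathbf x'_t\|\le R$. Let $\Lambda=78\,b\ln(NT)$ and*

$$Q(A)=2\Lambda R^2\,\mathrm{tr}(A)+3\sum_{t=1}^T\ell_t(A,b)+1 .$$

*COLA errs only on bad rounds. With probability at least $1-\delta$, the number of bad rounds is at most $12\,Q(A)/\rho$ for all $A\succeq0$ simultaneously.*

*In particular, for $\rho=1/3$, COLA stores $K=O(b^8\log^4(bT)\log(bT/\delta))$ vectors and takes time $O(K(1+\mathrm{nnz}(\mathbf v_t)))$ on round $t$. With probability at least $1-\delta$ its number of mistakes is*

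$$O\Big(1+\inf_{A\succeq0}\Big\{bR^2\,\mathrm{tr}(A)\log(bT)+\sum_{t=1}^T\ell_t(A,b)\Big\}\Big).$$

The proof uses five lemmas. The first is the energy inequality of a single filter.

**Lemma 2** *Let $\mathbf v\in\mathbb R^n$ with $\|\mathbf v\|\le1$, and let $\mu\in(0,1]$, $\mathbf u\in\mathbb C^n$ and $a\in\mathbb C$. Put $o=\mathbf u\cdot\mathbf v$ and $\mathbf u'=\mathbf u+\mu(a-o)\mathbf v$. Then*

$$\|\mathbf u'\|^2+\mu|o|^2\le\|\mathbf u\|^2+\mu|a|^2 .$$

**Proof:** Since $\mu\|\mathbf v\|^2\le1$,

$$\|\mathbf u'\|^2-\|\mathbf u\|^2\le2\mu\,\mathrm{Re}\big((a-o)\bar o\big)+\mu|a-o|^2=\mu(|a|^2-|o|^2).\qquad\blacksquare$$

Next we describe what the members estimate. For fixed arrays of weights and shifts, consider a cascade with layers $0,\dots,N$ and define

$$h^i_t=\mathbb E\,\|o^i_t\|_\lambda^2,$$

where the expectation is over independent $\mathcal N(0,\sigma^2)$ probes. This is a deterministic function of the two arrays. Let $h^{s,i}_t$ be its value at the weights and shifts that COLA actually produced in stage $s$.

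**Lemma 3** *With probability at least $1-\delta$, for all $s$, all $i<N$ and all $t$,*

$$c^{s,i}_t=+1\ \Rightarrow\ h^{s,i}_t\le1+4\eta,\qquad\quad c^{s,i}_t=-1\ \Rightarrow\ h^{s,i}_t\ge1-4\eta. \tag{3}$$

**Proof:** Order the members lexicographically. Member $(s,i)$ uses the weights $\mu^s$, which are computed from flags of earlier stages, and the shifts $c^{s,i'}$ with $i'<i$. The examples are fixed. By induction along the order, these weights and shifts are therefore, on all $T$ rounds, functions of the probes of members that precede $(s,i)$.

Condition on those probes. Then $h=h^{s,i}_t$ is a constant, and $\hat h=\hat h^{s,i}_t$ is the average of $k$ independent copies of a PSD quadratic form in Gaussian variables with mean $h$. If $h=0$ then $\hat h=0$. Otherwise the form divided by $h$ is a convex combination of $\chi^2_1$ variables. By Jensen's inequality its moment generating function is at most that of $\chi_1^2$. The Chernoff bound for $\chi_k^2$ thus applies, and gives

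$$\Pr\big[|\hat h-h|>\eta h/2\big]\le2e^{-k\eta^2/32}\le\frac{\delta}{SNT}.$$

By a union bound, with probability at least $1-\delta$ we have $|\hat h-h|\le\eta h/2$ for all $s,i,t$. Since $\eta\le1/12$, in that case

$$h>1+4\eta\ \Rightarrow\ \hat h>1+\tfrac{10}3\eta,\qquad\quad h<1-4\eta\ \Rightarrow\ \hat h<1-\tfrac{10}3\eta. \tag{4}$$

The first conclusion rules out the shift $+1$, and the second rules out the shift $-1$. ∎

The rest of the argument is deterministic and assumes Eq. (3). In the next three lemmas we fix a stage and omit the superscript $s$. Sums over $(i,t)$ range over $0\le i<N$ and $1\le t\le T$.

We first show that demotions cannot greatly outweigh promotions.

**Lemma 4** *We have*

$$-\sum_{i,t}\mu_tc^i_t\ \le\ \frac1{2b}\sum_{i,t}\mu_t|c^i_t|+1. \tag{5}$$

*Moreover, $\mu_th^i_t\le2NT$ whenever $c^i_t\ne0$.*

**Proof:** Hold the weights and shifts fixed, and run a cascade with fresh Gaussian probes. Apply Lemma 2 to the coefficient of $z^j$ in Eq. (1), multiply by $\lambda^j$, and sum over $j$ and $t$. Since the initial state is zero,

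$$\sum_t\mu_t\|o^{i+1}_t\|_\lambda^2\le\sum_t\mu_t\big\|z^{c^i_t}o^i_t+(z^{c^i_t}-1)\xi^i_t\big\|_\lambda^2 .$$

The probe $\xi^i_t$ has mean zero and is independent of $o^i_t$. Also $\|z^{c}-1\|_\lambda^2\le3$ for $c\in\{-1,0,1\}$. Taking expectations gives

$$\sum_t\mu_th^{i+1}_t\le\sum_t\mu_t\lambda^{c^i_t}h^i_t+3T\sigma^2. \tag{6}$$

Let $H_\pm$ be the sum of $\mu_th^i_t$, and $M_\pm$ the sum of $\mu_t$, over the pairs $(i,t)$ with $c^i_t=\pm1$. Summing Eq. (6) over $i$ and using $h^0_t=0\le h^N_t$, we get

$$0\le\eta H_+-\frac\eta\lambda H_-+\frac3{NT}.$$

Since $3\lambda/\eta\le39b\le N$, it follows that $H_-\le\lambda H_++1$. Eq. (3) and the inequality $\lambda(1+4\eta)\le1+6\eta$ now yield

$$(1-6\eta)M_-\ \le\ H_-\ \le\ \lambda H_++1\ \le\ (1+6\eta)M_++1 .$$

As $6\eta=1/(2b)$, the outer inequality is Eq. (5). Since $M_+\le NT$, the same chain shows that $H_+$ and $H_-$ are at most $\frac32NT+1\le2NT$. This proves the second claim. ∎

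The next lemma is the main step. It says that there is no direction in which promotions greatly outweigh demotions. We use Hadamard's three-circles theorem in the following form: if $f$ is a nonzero Laurent polynomial, then $r\mapsto\ln\max_{|z|=e^r}|f(z)|$ is convex on $\mathbb R$.

**Lemma 5** *We have*

$$\sum_{i,t}\mu_tc^i_t\,\mathbf v_t\mathbf v_t^\top\ \preceq\ \Lambda\Big(NI+\sum_t\mu_t\mathbf v_t\mathbf v_t^\top\Big). \tag{7}$$

**Proof:** Fix a unit vector $\mathbf w\in\mathbb R^n$ and put

$$\alpha_t=\mathbf w\cdot\mathbf v_t,\qquad F=N+\sum_t\mu_t\alpha_t^2,\qquad G=\sum_{i,t}\mu_tc^i_t\alpha_t^2 .$$

We must show that $G\le\Lambda F$.

Run a cascade with layers $0,\dots,N$, using the given weights and shifts and the deterministic probes $\xi^i_t=\alpha_t$. Let $\tilde{\mathbf u}^i_t=\mathbf u^i_t+\mathbf w$ and $\tilde o^i_t=\tilde{\mathbf u}^i_t\cdot\mathbf v_t=o^i_t+\alpha_t$. Eq. (1) becomes

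$$\tilde{\mathbf u}^{i+1}_{t+1}=\tilde{\mathbf u}^{i+1}_t+\mu_t\big(z^{c^i_t}\tilde o^i_t-\tilde o^{i+1}_t\big)\mathbf v_t,\qquad\tilde{\mathbf u}^i_1=\mathbf w,\qquad\tilde o^0_t=\alpha_t. \tag{8}$$

Define the Laurent polynomial

$$f(z)=\sum_{i=1}^N\mathbf w\cdot\tilde{\mathbf u}^i_{T+1}(z)+\sum_t\mu_t\alpha_t\,\tilde o^N_t(z),$$

which has real coefficients. We examine $f$ in three places.

*On the unit circle.* If $|z|=1$, then Lemma 2, applied to Eq. (8) and summed over $t$, gives

$$\|\tilde{\mathbf u}^{i+1}_{T+1}(z)\|^2+\sum_t\mu_t|\tilde o^{i+1}_t(z)|^2\le1+\sum_t\mu_t|\tilde o^i_t(z)|^2 .$$

Summing over $i$, we obtain

$$\sum_{i=1}^N\|\tilde{\mathbf u}^i_{T+1}(z)\|^2+\sum_t\mu_t|\tilde o^N_t(z)|^2\le F .$$

By the Cauchy–Schwarz inequality, $|f(z)|\le F$.

*At $z=1$.* Take the product of Eq. (8) with $\mathbf w$ and sum over $i$ and $t$. The sums telescope to

$$f(z)=F+\sum_{i,t}\mu_t\alpha_t\,(z^{c^i_t}-1)\big(\alpha_t+o^i_t(z)\big). \tag{9}$$

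At $z=1$ the probes drop out of Eq. (1), so $o^i_t(1)=0$ for all $i$ and $t$. Hence $f(1)=F$ and $f'(1)=G$.

*On the circle $|z|=\sqrt\lambda$.* Fix $(i,t)$ with $c^i_t\ne0$. By linearity, the coefficient of $z^j$ in $o^i_t$ equals $\boldsymbol\beta_j\cdot\boldsymbol\xi$. Here $\boldsymbol\xi\in\mathbb R^{NT}$ lists the probes, and $\boldsymbol\beta_j$ does not depend on them. Therefore $h^i_t=\sigma^2\sum_j\lambda^j\|\boldsymbol\beta_j\|^2$.

The present probes satisfy $\|\boldsymbol\xi\|^2\le NT$, and $o^i_t$ has at most $2N$ coefficients. Thus

$$|o^i_t(z)|^2\le\|\boldsymbol\xi\|^2\Big(\sum_j\lambda^{j/2}\|\boldsymbol\beta_j\|\Big)^2\le\frac{2N^2T\,h^i_t}{\sigma^2}.$$

By Lemma 4 and $\mu_t\le1$, this gives $\mu_t|o^i_t(z)|\le2N^{5/2}T^2$. In Eq. (9) the terms with $c^i_t=0$ vanish, and the others have $|z^{c^i_t}-1|\le3$. Using $F\ge N\ge100$,

$$|f(z)|\le F+3NT\big(1+2N^{5/2}T^2\big)\le10N^{5/2}T^3F\le(NT)^3F .$$

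*Conclusion.* Let $\psi(r)=\ln\max_{|z|=e^r}|f(z)|$. The first two steps show that $\psi(0)=\ln F$, and that

$$\psi(r)\ge\ln f(e^r)=\ln F+rG/F+O(r^2)\qquad\text{as }r\to0 .$$

So the right derivative of the convex function $\psi$ at $0$ is at least $G/F$. That derivative is at most the slope of the chord from $0$ to $r_0=\frac12\ln\lambda$. By the third step and $\ln\lambda\ge\eta/\lambda\ge1/(13b)$,

$$\frac GF\le\frac{\psi(r_0)-\psi(0)}{r_0}\le\frac{6\ln(NT)}{\ln\lambda}\le\Lambda.\qquad\blacksquare$$

Now fix $A\succeq0$. Abbreviate $d_t=d_A(\mathbf x_t,\mathbf x'_t)$, $\ell_t=\ell_t(A,b)$ and $Q=Q(A)$. Define

$$m_t=y_t(b-d_t^2),\qquad\pi_t=\max\{1,m_t\},$$

so that $m_t=\pi_t-\ell_t$. Each stage has a small error when round $t$ is counted with weight $\mu_t\pi_t$. The factor $\pi_t$, which the algorithm never needs to know, accounts for dissimilar pairs that are very far apart.

**Lemma 6** $\quad\displaystyle\sum_t\mu_t\pi_t\varphi_t\le\theta\sum_t\mu_t\pi_t+Q.$

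**Proof:** Since $A\succeq0$, we may take the trace inner product of Eq. (7) with $R^2A$. This gives

$$\sum_{i,t}\mu_tc^i_td_t^2\le\Lambda\Big(NR^2\,\mathrm{tr}(A)+\sum_t\mu_td_t^2\Big).$$

Add $b$ times Eq. (5), use the identity $c^i_t(d_t^2-b)=|c^i_t|\,m_t$, and divide by $N$:

$$\sum_t\mu_t\varphi_t\big(m_t-\tfrac12\big)\le\Lambda R^2\,\mathrm{tr}(A)+\frac\Lambda N\sum_t\mu_td_t^2+\frac bN .$$

We have $m_t-\frac12\ge\frac12\pi_t-\ell_t$ and $d_t^2\le b+\pi_t+\ell_t\le2b\pi_t+\ell_t$. Since $\mu_t,\varphi_t\le1$,

$$\sum_t\mu_t\pi_t\varphi_t\le\frac{4b\Lambda}N\sum_t\mu_t\pi_t+2\Lambda R^2\,\mathrm{tr}(A)+\Big(2+\frac{2\Lambda}N\Big)\sum_t\ell_t+\frac{2b}N .$$

The choice of $N$ ensures that $4b\Lambda/N\le\theta$, $2\Lambda/N\le1$ and $2b/N\le1$. ∎

**Proof of Theorem 1:** Consider first a round that is not bad. If the pair is dissimilar, every unflagged member contributes $1$ to the sum in Eq. (2), so $D_t^p>2/3$. If the pair is similar, every unflagged member contributes at most

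$$\Big(\frac{1-3\eta}{1+3\eta}\Big)^{p/2}\le e^{-3\eta p}\le e^{-2},$$

so $D_t^p<1/3+e^{-2}<1/2$. In both cases the prediction is correct.

We now count the bad rounds under the event of Lemma 3, which does not depend on $A$. Let

$$\omega^s_t=\max\{0,\ \mu^s_t(1-\theta+\varphi^s_t)-1\}$$

be the weight removed by the cap. Since $\mu^{s+1}_t=1$ whenever $\omega^s_t>0$,

$$\mu^s_t(1-\theta+\varphi^s_t)=\mu^{s+1}_t+\omega^s_t=\mu^{s+1}_t(1+\omega^s_t). \tag{10}$$

We show that the total removed weight is small, and that each bad round contributes substantially to it.

Let $\Phi_s=\sum_t\mu^s_t\pi_t$. The first equality in Eq. (10), together with Lemma 6 and $\pi_t\ge1$, gives

$$\Phi_{s+1}+\sum_t\omega^s_t\le\Phi_s+Q .$$

Also $\pi_t\le\max\{b,R^2\,\mathrm{tr}(A)\}$ and $\mu^1_t=1/(bT)$, so $\Phi_1\le Q$. Summing over $s$,

$$\sum_{s,t}\omega^s_t\le(S+1)Q\le2SQ. \tag{11}$$

Next, let $t$ be a bad round, so that $\sum_s\varphi^s_t\ge4\theta S$. For $\varphi\in[0,1]$ and $\theta\le1/2$ we have $1-\theta+\varphi\ge(1-\theta)(1+\varphi)\ge2^{\varphi-2\theta}$. The choice of $S$ and Eq. (10) then give

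$$bT\,2^{\theta S}\le2^{2\theta S}\le\prod_{s}(1-\theta+\varphi^s_t)=\frac{\mu^{S+1}_t}{\mu^1_t}\prod_s(1+\omega^s_t)\le bT\exp\Big(\sum_s\omega^s_t\Big).$$

Hence $\sum_s\omega^s_t\ge\theta S\ln2$. By Eq. (11), the number of bad rounds is at most $2Q/(\theta\ln2)\le12Q/\rho$. The bounds on time and memory follow from Sec. 3.3. ∎

**Comparison with POLA.** Suppose that $(A^\star,b^\star)$ has zero loss and $b^\star\ge1$. In our notation the mistake bound of POLA is $(R^4+1)(\|A^\star\|_F^2+(b^\star-b_1)^2)$, where $b_1$ is its initial threshold.

Obtain $A'$ from $A^\star$ by zeroing all eigenvalues below $1/R^2$. This lowers each squared distance by at most $1$, so $(2A',\,2b^\star-1)$ has zero loss. Moreover, $\mathrm{tr}(A')\le R^2\|A^\star\|_F^2$. With $b=2b^\star-1$, the bound of Thm. 1 is therefore

$$O\Big(1+b^\star\log(b^\star T)\,\min\big\{R^2\,\mathrm{tr}(A^\star),\ R^4\|A^\star\|_F^2\big\}\Big).$$

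Up to the factor $b^\star\log(b^\star T)$ and an additive constant, this is never worse than POLA's bound. For targets of constant rank it replaces $R^4\|A^\star\|_F^2$ by its square root.

**Finite precision.** The memory bound does not rely on exact real numbers. Let $\rho=1/3$, and round every stored coordinate to a multiple of $\nu$ after each update. Adding Lemma 2 over coefficients and layers shows that Eq. (1) with zero probes does not increase the Euclidean norm of a cascade's entire state. For given weights, shifts and probes, the rounded state therefore stays within $\nu NT\sqrt n$ of the exact one.

For $\nu=\eta/(8\lambda^{N/2}NT\sqrt n)$, each $\sqrt{\hat h}$ changes by at most $\eta/8$. The slack in Eq. (4) absorbs this change, so Lemma 3 and Thm. 1 remain valid. The same contraction bounds every stored coordinate by $1+2\max|\xi|/\sigma$, where the maximum is over all probes. Thus $O(b\log(bT)+\log(n/\delta))$ bits per coordinate suffice, at the price of a further failure probability $\delta$.

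## 5. Lower Bounds

We now show that the trace term in Thm. 1 is nearly optimal, and that positive semi-definiteness and randomization are both needed. The arguments are online counterparts of the sketching lower bounds of Andoni et al. (2016).

A learner with $W$ bits of memory carries at most $W$ bits between rounds. It may also use a clock and an unlimited read-only random string. A sequence is *separated by $A$* if $\ell_t(A,b)=0$ for all $t$. For indefinite $A$ we read $d_A^2$ as the quadratic form.

**Theorem 7** *Let $R=1$ and $n\ge2$. There is an absolute constant $C$ for which the following hold.*

*(a) Let $C\le b\le\sqrt n$. Every learner makes at least $\min\{T,\,nb^2/C\}/10$ expected mistakes on some sequence separated by a PSD matrix of trace $bn$. If $W\le nb^2/C$, it makes at least $T/10$.*

*(b) Let $b\geq1$ and $W\le n(n-1)/6$. The learner makes at least $T/10$ expected mistakes on some sequence separated by a symmetric, possibly indefinite, matrix of trace $bn$.*

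*(c) Let $b\ge13$ and $W<n(n+1)/2-\log_2T$. A deterministic learner errs on all $T$ rounds of some sequence separated by a PSD matrix of trace at most $3bn$.*

**Proof:** (a) There is a constant $C_0\ge1$ such that at least half of the symmetric $d\times d$ sign matrices with zero diagonal have operator norm at most $C_0\sqrt d$ (Vershynin, 2018, Sec. 4.4). Let $d=\lfloor(b/C_0)^2\rfloor$. For $C\ge2C_0$ we have $4\le d\le n$.

Let $Z$ be block diagonal, padded with zeros, with $\lfloor n/d\rfloor$ blocks drawn independently and uniformly from those matrices. It has $J=\lfloor n/d\rfloor\binom d2=\Omega(nb^2)$ signs above the diagonal. Their joint entropy is at least $J-\lfloor n/d\rfloor\ge5J/6$. The matrix $A=bI+Z$ is PSD and has trace $bn$.

On each round, choose one of the $J$ positions $(l,l')$ uniformly and independently. Present a pair with difference $(\mathbf e_l+\mathbf e_{l'})/\sqrt2$ and label $-Z_{ll'}$. Its squared distance is $b+Z_{ll'}$, so $A$ separates the sequence.

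Fix the learner's random string, and suppose that its state before some round has at most $J/3$ bits of mutual information with $Z$. The signs then have conditional entropy at least $J/2$. Let $q$ be the error probability on that round, and let $H_2$ be the binary entropy function. Subadditivity, Fano's inequality and concavity give $J\,H_2(q)\ge J/2$, so $q>1/10$.

The supposition holds on every round if $W\le J/3$. For an arbitrary learner it holds on the first $\lfloor J/3\rfloor+1$ rounds, because each example reveals at most one bit about $Z$. Averaging yields a fixed sequence, and we take $C$ large enough that $nb^2/C\le J/3$.

(b) Apply the same argument to a single uniformly random $n\times n$ block with no restriction on its norm. Here $J=\binom n2$.

(c) The set $\{A:bI\preceq A\preceq3bI\}$ is an operator-norm ball of radius $b$. Take a maximal subset $\mathcal A$ with pairwise distances greater than $b/2$. Comparing volumes gives $|\mathcal A|\ge2^{n(n+1)/2}$.

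For distinct $A,A'\in\mathcal A$, after possibly exchanging them, some unit vector $\mathbf u$ satisfies

$$\mathbf u^\top A'\mathbf u\ge\mathbf u^\top A\mathbf u+b/2\ge\tfrac76\,\mathbf u^\top A\mathbf u .$$

Scale $\mathbf u$ to a vector $\mathbf v$ with $\mathbf v^\top A\mathbf v=b-1$. Then $\|\mathbf v\|\le1$ and $\mathbf v^\top A'\mathbf v\ge\frac76(b-1)\ge b+1$. So no prediction rule is correct on all the zero-loss examples of both matrices.

The learner has at most $T2^W<|\mathcal A|$ prediction rules. Hence, for some $A\in\mathcal A$, each of them errs on a zero-loss example of $A$. Present such an example on every round. ∎

In part (a), $nb^2=bR^2\,\mathrm{tr}(A)$, which matches Thm. 1 up to the factor $\log(bT)$.

Part (c) extends to randomized learners when the adversary sees the current prediction rule. Fix the random string and draw $A$ uniformly from $\mathcal A$. The adversary then forces $T$ mistakes with probability at least $1-T2^W/|\mathcal A|$. Some restriction on the adversary is therefore necessary for nearly linear memory.

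## 6. Using COLA in Batch Settings

Suppose that the $T$ examples are drawn independently from a distribution with $\|\mathbf x-\mathbf x'\|\le R$. Let $\ell(A,b)$ be the expected hinge loss under this distribution. One pass of COLA yields a pseudo-metric that generalizes. It also yields a single low-rank quadratic form.

**Corollary 8** *Run COLA on the sample, and choose a round $t$ and a member $(s,i)$ uniformly at random. For $A\succeq0$ let*

$$\bar Q=3\,\ell(A,b)+\frac{2\Lambda R^2\,\mathrm{tr}(A)+1}{T}.$$

*On a fresh example, the rule "similar iff $D_t^p\le1/2$" errs with probability at most $12\bar Q/\rho+\delta$. The matrix $\hat A=bB^{s,i}_t/R^2$ has rank at most $2Nk$, and the rule "similar iff $d_{\hat A}^2\le b$" errs with probability at most $\rho+12\bar Q/\rho+\delta$.*

**Proof:** Both hypotheses are determined before example $t$ arrives. Their error probability on a fresh example therefore equals their error probability on example $t$.

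Condition on the sample and apply Thm. 1. Except with probability $\delta$, the fraction of bad rounds is at most $12Q(A)/(\rho T)$. The first rule errs only on bad rounds. The second errs only when its member is flagged, and on a round that is not bad fewer than a fraction $\rho$ of the members are flagged. Finally, $\mathbb E\,Q(A)=T\bar Q$. ∎

Two questions remain open. The first is the correct dependence of the memory on the gap, which lies between $b^2$ and the $b^8$ of Thm. 1 when counted in stored vectors, up to word length and logarithmic factors. The second is whether a learner with nearly linear memory can attain the online mistake bound while predicting with a single quadratic form on every round.

## References

Allen-Zhu, Z., & Li, Y. (2017). Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. *ICML*.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., & Zhang, Q. (2016). On sketching quadratic forms. *ITCS*.

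Beygelzimer, A., Kale, S., & Luo, H. (2015). Optimal and adaptive algorithms for online boosting. *ICML*.

Buzaglo, G., Garber, D., Hazan, E., & Shamir, O. (2026). Nearly optimal online PCA with linear memory. arXiv:2612.21107.

Carmon, Y., Duchi, J. C., Sidford, A., & Tian, K. (2019). A rank-1 sketch for matrix multiplicative weights. *COLT*.

Domingo, C., & Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. *COLT*.

Hassibi, B., Sayed, A. H., & Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, *44*, 267–280.

Jain, P., Kulis, B., Dhillon, I. S., & Grauman, K. (2008). Online metric learning and fast similarity search. *NIPS*.

Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*, 189–206.

Kunapuli, G., & Shavlik, J. (2012). Mirror descent for metric learning: A unified approach. *ECML PKDD*.

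Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Liu, K., & Bellet, A. (2019). Escaping the curse of dimensionality in similarity learning: Efficient Frank-Wolfe algorithm and generalization bounds. *Neurocomputing*. arXiv:1807.07789.

Qian, Q., Jin, R., Zhang, L., & Zhu, S. (2015). Towards making high dimensional distance metric learning practical. arXiv:1509.04355.

Shalev-Shwartz, S., Singer, Y., & Ng, A. Y. (2004). Online and batch learning of pseudo-metrics. *ICML*.

Shalit, U., Weinshall, D., & Chechik, G. (2012). Online learning in the embedded manifold of low-rank matrices. *Journal of Machine Learning Research*, *13*, 429–458.

Sutter, D., Berta, M., & Tomamichel, M. (2017). Multivariate trace inequalities. *Communications in Mathematical Physics*, *352*, 37–58.

Tsuda, K., Rätsch, G., & Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, *6*, 995–1018.

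Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Warmuth, M. K. (2007). Winnowing subspaces. *ICML*.

Widrow, B., & Hoff, M. E. (1960). Adaptive switching circuits. *IRE WESCON Convention Record*.

Xing, E., Ng, A. Y., Jordan, M., & Russell, S. (2003). Distance metric learning, with application to clustering with side-information. *Advances in Neural Information Processing Systems 15*.
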